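\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[top=3cm,bottom=3cm,right=3cm,left=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Rb}{\mathbb R}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Sc}{\mathcal S}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\V}{\mathbf V}
\newcommand{\W}{\mathbf W}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\btau}{\boldsymbol\tau}
\newcommand{\Hnull}{\overline{\mathcal H}_0^{\,\btau}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A direct proof of asymptotic normality for conditional Kendall's taus given discretized conditioning events}
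\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Derumigny, Fermanian and Min compare conditional copulas through Kendall's taus computed on several subsamples, which have random sizes and may overlap. Their tests rest on a joint central limit theorem, obtained by H\'ajek projection and followed by the linearization of a ratio. We prove the same limit laws, with the same covariance matrices and under the same assumptions, from one short computation: deleting two observations gives a differential equation for the characteristic function. An exact identity takes care of the random sizes. The proof uses no projection, no delta method and no earlier central limit theorem. Its error bound does not depend on the law of the data, so that it also justifies the bootstrap.
\end{abstract}

\noindent{\bf Keywords:} conditional copula, conditional Kendall's tau, U-statistic, Stein--Tikhomirov method.

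\medskip
\noindent{\bf MSC 2020:} Primary: 62G20, 62H20; Secondary: 60F05, 62G10.

\section{Introduction}

The dependence between several random variables often changes with the value of some covariates. Conditional copulas \cite{Patton} describe such changes separately from those of the margins. Tests of equality between two copulas were given by R\'emillard and Scaillet \cite{RS}, and tests of the constancy of a conditional copula by Derumigny and Fermanian \cite{DF17}, among others. When the covariates are sorted into finitely many ``boxes'', Derumigny, Fermanian and Min \cite{DFM} proposed a fast procedure that only compares Kendall's taus across boxes. Our aim is to simplify the proof of the limit theorem behind this procedure.

\medskip

To fix the setting, let $\X_1,\ldots,\X_n$ be independent copies of $\X=(\X_I,\X_J)\in\Rb^d$, whose law is $\Pb$. Here $I=\{1,\ldots,p\}$, $p\geq 2$, indexes the variables of interest and $J=\{p+1,\ldots,d\}$ the covariates. The boxes $A_1,\ldots,A_m$ are arbitrary Borel subsets of $\Rb^{d-p}$ with $p_k:=\Pb(\X_J\in A_k)>0$. As in \cite{DFM}, they need not be disjoint, and the margins of $\X_I$ given $\X_J\in A_k$ are continuous. For a pair $\alpha=(a,b)$, $1\leq a<b\leq p$, let $\tau_{\alpha,k}$ be Kendall's tau between $X_a$ and $X_b$ given $\X_J\in A_k$. The hypothesis to be tested is
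\[
\Hnull:\ \tau_{\alpha,1}=\cdots=\tau_{\alpha,m}\quad\text{for every pair }\alpha .
\]

The main theorem of \cite{DFM} (Theorem 5, or Theorem 2 when $p=2$) gives the joint Gaussian limit of all the concordance frequencies and box frequencies. The limit of the empirical Kendall's taus (Propositions 3 and 6) and that of a Wald statistic (Corollaries 4 and 7) are deduced from it. The argument has five steps:
\begin{enumerate}[(i),nosep]
\item form the H\'ajek projection of every concordance frequency;
\item bound the variance of the remainder, a sum over four indices;
\item apply the central limit theorem to the projections;
\item linearize every Kendall's tau as a ratio of frequencies;
\item recombine the covariances of the numerators and denominators.
\end{enumerate}

\medskip

Without covariates, the asymptotic normality of Kendall's tau for dependent variables is due to Hoeffding \cite{H47} and to Daniels and Kendall \cite{DK}. Steps (i)--(iii) are the standard proof of Hoeffding's theorem on U-statistics \cite{H48}, see \cite[Chapter 12]{vdV}. They form the simplest earlier route that we know. Another approach to conditional dependence measures goes through empirical copula processes \cite{DF22}, under smoothness conditions on the copulas.

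\medskip

We replace steps (i)--(iii) by a differential equation for the characteristic function, and steps (iv)--(v) by an identity. Neither technique is new in itself. The first is the method of Stein \cite{Stein} in the form given by Tikhomirov \cite{Tik}. The closest works are those of R\"ollin \cite{Rollin} and of Eichelsbacher and Redno{\ss} \cite{ER}, who combine it with the decompositions of \cite{BKR} to obtain Berry--Esseen bounds for general dependent sums. The method becomes very short here because integrating out two observations leaves an ordinary average of independent variables. The second technique is the usual centring of a ratio estimator in survey sampling \cite{Cochran}.

\begin{rem}
Let us say in which sense the proof is simpler. The projection argument is a reduction to the classical central limit theorem. Our computation replaces both the reduction and that theorem. If the latter is taken for granted, a tight version of steps (i)--(iii) is about as long as Appendix~\ref{pf:lem}, so the saving at this stage is in prerequisites rather than in lines. Steps (iv)--(v) disappear, and so does the separate treatment of $p=2$. The only limit theorem used for the main theorem is L\'evy's: pointwise convergence of characteristic functions to a characteristic function implies convergence in law. For the other statements, we add Chebyshev's inequality, Slutsky's lemma and the continuous mapping theorem \cite[Chapter 2]{vdV}.
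\end{rem}

Section~\ref{sec:two} presents the two ingredients for a single pair of variables. Section~\ref{sec:general} states the limit laws for every $p\geq2$, and Section~\ref{sec:boot} deals with the bootstrap. All the proofs are in the appendix.

\section{Asymptotic normality in dimension two}
\label{sec:two}

Fix a pair $\alpha=(a,b)$. Set $\chi_k(\x):=\one\{\x_J\in A_k\}$, $\Pb_k(d\x):=\chi_k(\x)\Pb(d\x)/p_k$ and
\[
\pi_\alpha(\x,\y):=\tfrac12\,\one\{(x_a-y_a)(x_b-y_b)>0\},
\quad\text{so that}\quad
\tau_{\alpha,k}=\int\big(4\pi_\alpha(\x,\y)-1\big)\,\Pb_k(d\x)\,\Pb_k(d\y).
\]
The subsample $\Sc_k:=\{i:\X_{i,J}\in A_k\}$ has a binomial size $N_k$, and $\hat p_k:=N_k/n\to p_k$ in probability. Its Kendall's tau is
\begin{equation}\label{eq:tau}
\hat\tau_{\alpha,k}:=\frac{1}{N_k(N_k-1)}\sum_{i,j\in\Sc_k,\ i\neq j}\big(4\pi_\alpha(\X_i,\X_j)-1\big).
\end{equation}
Estimators may be defined arbitrarily when $N_k<2$, since the probability of this event tends to zero.

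\medskip

Three variants are also considered in \cite{DFM}. If $\Sc_k$ contains $c_+$ concordant and $c_-$ discordant unordered pairs, they are
\[
\hat\tau^{(1)}_{\alpha,k}:=\frac{4c_+}{N_k^2}-1,\qquad
\hat\tau^{(2)}_{\alpha,k}:=\frac{2(c_+-c_-)}{N_k^2},\qquad
\hat\tau^{(3)}_{\alpha,k}:=1-\frac{4c_-}{N_k^2}.
\]
By continuity of the margins, $c_++c_-=N_k(N_k-1)/2$ almost surely. Hence
\begin{equation}\label{eq:variants}
\big|\hat\tau^{(j)}_{\alpha,k}-\hat\tau_{\alpha,k}\big|=\big|j-2-\hat\tau_{\alpha,k}\big|/N_k\leq 2/N_k,\qquad j\in\{1,2,3\}.
\end{equation}

A \emph{kernel} will be a bounded, symmetric and measurable map from $\Rb^d\times\Rb^d$ to $\Rb$. It is \emph{centred} if $\Eb[h(\X_1,\X_2)]=0$. For two kernels $h$ and $g$, write
\[
U_n(h):=\frac1{n(n-1)}\sum_{i\neq j}h(\X_i,\X_j),\qquad
\Gamma(h,g):=4\Cov\big(h(\X_1,\X_2),\,g(\X_1,\X_3)\big).
\]
The form $\Gamma$ is bilinear, and it is symmetric since $\X_2$ and $\X_3$ can be exchanged.

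\medskip

The first ingredient is to subtract $\tau_{\alpha,k}$ \emph{inside} the box. The kernel
\begin{equation}\label{eq:K}
K_{\alpha,k}(\x,\y):=p_k^{-2}\,\chi_k(\x)\chi_k(\y)\,\big(4\pi_\alpha(\x,\y)-1-\tau_{\alpha,k}\big)
\end{equation}
is centred. Subtracting $\tau_{\alpha,k}$ from every term of \eqref{eq:tau} gives, when $N_k\geq2$,
\begin{equation}\label{eq:key}
\hat\tau_{\alpha,k}-\tau_{\alpha,k}=\frac{n(n-1)p_k^2}{N_k(N_k-1)}\;U_n(K_{\alpha,k}).
\end{equation}
The random denominator now sits in a factor that tends to one, and its fluctuations need not be studied.

\medskip

The second ingredient is the following lemma, proved in Appendix~\ref{pf:lem}. Its last assertion is Hoeffding's theorem for bounded kernels of order two.

\begin{lem}\label{lem}
For every $M>0$, there is a constant $C_M$ such that, for every law $\Pb$, every $n\geq3$ and every centred kernel with $|h|\leq M$,
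\begin{equation}\label{eq:cf}
\Big|\Eb\big[e^{\ii\sqrt n\,U_n(h)}\big]-e^{-\Gamma(h,h)/2}\Big|\leq \frac{C_M}{\sqrt n}.
\end{equation}
Consequently, for any kernels $h_1,\ldots,h_q$, the vector $\sqrt n\,\big(U_n(h_r)-\Eb[U_n(h_r)]\big)_{r\leq q}$ converges in law to $\Nc\big(0,[\Gamma(h_r,h_s)]_{r,s\leq q}\big)$.
\end{lem}

Together, \eqref{eq:key} and Lemma~\ref{lem} show that $\hat\tau_{\alpha,1},\ldots,\hat\tau_{\alpha,m}$ are jointly asymptotically normal, whether or not the boxes overlap.

\section{Asymptotic laws and test for higher dimensions}
\label{sec:general}

Letting $\alpha$ vary only lengthens the list of kernels. We order the indices $(\alpha,k)$ lexicographically. The concordance frequencies and their means are
\[
\hat D_{\alpha,k}:=\frac1{n(n-1)}\sum_{i,j\in\Sc_k}\one\{X_{i,a}<X_{j,a},\,X_{i,b}<X_{j,b}\},\qquad
D_{\alpha,k}:=\Eb[\hat D_{\alpha,k}]=p_k^2\,\frac{1+\tau_{\alpha,k}}4 .
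\]
Let $\hat\V$ stack all the $\hat D_{\alpha,k}-D_{\alpha,k}$, followed by all the $\hat p_k-p_k$. The covariances are expressed in \cite{DFM} through $p_{k,l}:=\Pb(\X_J\in A_k\cap A_l)$ and the integrals
\begin{align*}
I_{\alpha,\beta,k,l}&:=\int\chi_k(\x)\chi_l(\x)\,\pi_\alpha(\x,\y)\,\pi_\beta(\x,\z)\,\Pb(d\x)\,\Pb_k(d\y)\,\Pb_l(d\z),\\
J_{\alpha,k,l}&:=\int\chi_k(\x)\chi_l(\x)\,\pi_\alpha(\x,\y)\,\Pb(d\x)\,\Pb_k(d\y).
\end{align*}
We can now state the main theorem, which is proved in Appendix~\ref{pf:V}.

\begin{thm}[Theorems 2 and 5 of \cite{DFM}]\label{thm:V}
As $n\to\infty$, $\sqrt n\,\hat\V$ converges in law to $\Nc(0,\Sigma_e)$, of dimension $mp(p-1)/2+m$. With the label $0$ for the box frequencies, the $m\times m$ blocks of $\Sigma_e$ are
\begin{align*}
\Sigma_{\alpha,\beta}&=\big[4p_kp_lI_{\alpha,\beta,k,l}-4D_{\alpha,k}D_{\beta,l}\big]_{k,l},\\
\Sigma_{\alpha,0}=\Sigma_{0,\alpha}'&=\big[2p_kJ_{\alpha,k,l}-2D_{\alpha,k}\,p_l\big]_{k,l},\qquad
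\Sigma_{0,0}=\big[p_{k,l}-p_kp_l\big]_{k,l}.
\end{align*}
\end{thm}

Next, stack the Kendall's taus and their estimators into $\btau$, $\hat\btau$ and $\hat\btau^{(j)}$. Set $\hat\W:=\sqrt n(\hat\btau-\btau)$ and $\hat\W^{(j)}:=\sqrt n(\hat\btau^{(j)}-\btau)$. Their limit is obtained in Appendix~\ref{pf:W}, without going through Theorem~\ref{thm:V}.

\begin{prop}[Propositions 3 and 6 of \cite{DFM}]\label{prop:W}
As $n\to\infty$, each of $\hat\W$, $\hat\W^{(1)}$, $\hat\W^{(2)}$ and $\hat\W^{(3)}$ converges in law to $\Nc(0,\Delta_e)$, where the blocks of $\Delta_e$ are
\[
\Delta_{\alpha,\beta}=\big[\Gamma(K_{\alpha,k},K_{\beta,l})\big]_{k,l}
=64\Big[\frac{I_{\alpha,\beta,k,l}}{p_kp_l}-\frac{D_{\beta,l}J_{\alpha,k,l}}{p_kp_l^3}-\frac{D_{\alpha,k}J_{\beta,l,k}}{p_k^3p_l}+\frac{D_{\alpha,k}D_{\beta,l}\,p_{k,l}}{p_k^3p_l^3}\Big]_{k,l}.
\]
\end{prop}

For disjoint boxes, every term vanishes when $k\neq l$. Since $J_{\alpha,k,k}=D_{\alpha,k}/p_k$, the diagonal entries are
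\begin{equation}\label{eq:disjoint}
64\,I_{\alpha,\beta,k,k}/p_k^2-4(1+\tau_{\alpha,k})(1+\tau_{\beta,k})/p_k .
\end{equation}

To estimate $\Delta_e$, replace $\Pb$ by the empirical law $\Pb_n$. This turns $p_k$ into $\hat p_k$ and $\tau_{\alpha,k}$ into $\hat\tau^{(1)}_{\alpha,k}$ in \eqref{eq:K}. Call $\hat{\mathbf K}$ the resulting vector of kernels, which are centred under $\Pb_n$. Their matrix $\Gamma$ under $\Pb_n$ is
\[
\hat\Delta_e:=\frac4n\sum_{i=1}^n\boldsymbol\psi_i\boldsymbol\psi_i',\qquad
\boldsymbol\psi_i:=\frac1n\sum_{j=1}^n\hat{\mathbf K}(\X_i,\X_j).
\]
This is an estimator of Sen's type \cite{Sen}, computable in $O(n^2)$ operations. For disjoint boxes, it is the empirical version of \eqref{eq:disjoint}. The estimator of \cite{DFM} has $\hat\btau$ in place of $\hat\btau^{(1)}$ in that expression, so the two differ by $O_P(n^{-1})$.

\medskip

For $m\geq2$, the hypothesis $\Hnull$ reads $T_e\btau=0$, where $T_e:=\mathrm{Id}_{p(p-1)/2}\otimes[\one_{m-1}:-\mathrm{Id}_{m-1}]$ and $\one_{m-1}$ is a column of ones.

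\begin{cor}[Corollaries 4 and 7 of \cite{DFM}]\label{cor}
The estimator $\hat\Delta_e$ is consistent. If $\Hnull$ holds and $T_e\Delta_eT_e'$ is invertible, then
\[
n\,\hat\btau'T_e'\big(T_e\hat\Delta_eT_e'\big)^{-1}T_e\hat\btau
\]
converges in law to a chi-squared variable with $(m-1)p(p-1)/2$ degrees of freedom. The same holds with $\Delta_e$, or any consistent estimator of it, in place of $\hat\Delta_e$.
\end{cor}

\begin{rem}
We have corrected two misprints of the arXiv version of \cite{DFM}. The dimension in its Theorem 5 is printed as $mp(p-1)/2+p$, and several of its statements repeat the factor $\sqrt n$ already contained in $\hat\W$. The invertibility of $T_e\Delta_eT_e'$ is implicit there. It cannot be dropped from Corollary~\ref{cor}: if all the components of $\X_I$ are equal, then every $K_{\alpha,k}(\X_1,\X_2)$ vanishes almost surely and $\Delta_e=0$. Theorem~\ref{thm:V} and Proposition~\ref{prop:W} need no such condition.
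\end{rem}

\section{Bootstrapping}
\label{sec:boot}

The two other test statistics of \cite{DFM} are the maximum norm and the squared Euclidean norm of $\sqrt n\,T_e\hat\btau$, calibrated by resampling. The validity of the bootstrap for U-statistics goes back to Bickel and Freedman \cite{BF}. Here it requires no further tool, because \eqref{eq:cf} applies to $\Pb_n$ with the same constant. Let $\hat\btau^*$ be given by \eqref{eq:tau} on $n$ independent draws from $\Pb_n$.

\begin{prop}\label{prop:boot}
The law of $\sqrt n(\hat\btau^*-\hat\btau)$ given the sample converges weakly to $\Nc(0,\Delta_e)$, in probability.
\end{prop}

By continuous mapping, both statistics have the same limits under $\Hnull$ as the corresponding functions of $\sqrt n\,T_e(\hat\btau^*-\hat\btau)$. The treatment of ties in the resample does not matter. Indeed, the expected number of ordered pairs of draws that select the same observation is $n-1$, so that scoring them $0$ instead of $-1$ changes $\hat\btau^*$ by $O_P(n^{-1})$.

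\section{Conclusion}

The limit laws of \cite{DFM} follow from two facts. The error of a conditional Kendall's tau is a centred average over pairs, up to a factor that tends to one. The characteristic function of such an average, once normalized, solves the Gaussian differential equation up to $O(n^{-1/2})$. Both facts use only the boundedness and symmetry of $\pi_\alpha$. The proof therefore applies to any bounded symmetric function of two observations that is averaged within boxes.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem}}
\label{pf:lem}

Write $h_{ij}:=h(\X_i,\X_j)$, $v:=\Gamma(h,h)=4\Eb[h_{12}h_{13}]$, $Z:=\sqrt n\,U_n(h)$ and $\varphi(t):=\Eb[e^{\ii tZ}]$ for $t\in[0,1]$. All implied constants depend on $M$ only. Separate the terms of $Z$ that involve $\X_1$ or $\X_2$:
\[
Z=Z_0+\frac B{\sqrt n},\qquad B:=\frac2{n-1}\Big(h_{12}+\sum_{j=3}^n(h_{1j}+h_{2j})\Big),\qquad |B|\leq4M .
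\]
Then $Z_0$ is a function of $\X_3,\ldots,\X_n$. With $f(\x):=4\Eb[h_{12}\,h(\X_1,\x)]$, the symmetry of $h$ gives
\[
Y:=\Eb\big[h_{12}B\,\big|\,\X_3,\ldots,\X_n\big]=\frac1{n-1}\Big(2\Eb[h_{12}^2]+\sum_{j=3}^nf(\X_j)\Big).
\]
The $f(\X_j)$ are independent, bounded by $4M^2$, and have mean $v$. So $Y$ has mean $v+O(n^{-1})$ and variance $O(n^{-1})$, whence $\Eb|Y-v|=O(n^{-1/2})$. Now,
\begin{align*}
\varphi'(t)&=\ii\sqrt n\,\Eb\big[h_{12}\,e^{\ii tZ}\big]
&&\text{as $Z$ is symmetric in the observations,}\\
&=\ii\sqrt n\,\Eb\big[h_{12}\,(e^{\ii tB/\sqrt n}-1)\,e^{\ii tZ_0}\big]
&&\text{as $h_{12}$ is centred and independent of $Z_0$,}\\
&=-t\,\Eb\big[Ye^{\ii tZ_0}\big]+O(n^{-1/2})
&&\text{by $|e^{\ii u}-1-\ii u|\leq u^2/2$ and conditioning,}\\
&=-vt\,\varphi(t)+O(n^{-1/2})
&&\text{as $\Eb|Y-v|$ and $|Z-Z_0|$ are $O(n^{-1/2})$.}
\end{align*}
Since $|v|\leq4M^2$, the derivative of $e^{vt^2/2}\varphi(t)$ is $O(n^{-1/2})$. Integrating it over $[0,1]$ proves \eqref{eq:cf}.

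\medskip

For the last assertion, apply \eqref{eq:cf} to $h=\sum_ru_r\big(h_r-\Eb[h_r(\X_1,\X_2)]\big)$, where $\mathbf u\in\Rb^q$. The characteristic function of the vector at $\mathbf u$ tends to $\exp\big(-\frac12\sum_{r,s}u_ru_s\Gamma(h_r,h_s)\big)$. This limit is at most one, so the quadratic form is nonnegative, and L\'evy's theorem applies. \qed

\subsection{Proof of Theorem~\ref{thm:V}}
\label{pf:V}

We have $\hat D_{\alpha,k}=U_n(g_{\alpha,k})$ and $\hat p_k=U_n(e_k)$ for the kernels
\[
g_{\alpha,k}(\x,\y):=\chi_k(\x)\chi_k(\y)\pi_\alpha(\x,\y),\qquad e_k(\x,\y):=\big(\chi_k(\x)+\chi_k(\y)\big)/2 .
\]
Lemma~\ref{lem} gives the Gaussian limit. By the independence of $\X_1,\X_2,\X_3$, its covariances are
\begin{align*}
\Gamma(g_{\alpha,k},g_{\beta,l})&=4p_kp_lI_{\alpha,\beta,k,l}-4D_{\alpha,k}D_{\beta,l},\\
\Gamma(g_{\alpha,k},e_l)&=2\Cov\big(g_{\alpha,k}(\X_1,\X_2),\chi_l(\X_1)\big)=2p_kJ_{\alpha,k,l}-2D_{\alpha,k}\,p_l,\\
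\Gamma(e_k,e_l)&=\Cov\big(\chi_k(\X_1),\chi_l(\X_1)\big)=p_{k,l}-p_kp_l ,
\end{align*}
which are the entries of $\Sigma_e$. \qed

\subsection{Proof of Proposition~\ref{prop:W}}
\label{pf:W}

Apply Lemma~\ref{lem} to the kernels $K_{\alpha,k}$. By \eqref{eq:key} and Slutsky's lemma, $\hat\W$ has a centred Gaussian limit with covariances $\Gamma(K_{\alpha,k},K_{\beta,l})$. By \eqref{eq:variants}, so has every $\hat\W^{(j)}$. Since $1+\tau_{\alpha,k}=4D_{\alpha,k}/p_k^2$, these covariances equal
\[
\frac{64}{p_kp_l}\int\chi_k(\x)\chi_l(\x)\Big(\pi_\alpha(\x,\y)-\frac{D_{\alpha,k}}{p_k^2}\Big)\Big(\pi_\beta(\x,\z)-\frac{D_{\beta,l}}{p_l^2}\Big)\,\Pb(d\x)\,\Pb_k(d\y)\,\Pb_l(d\z).
\]
The four terms of the product are the four terms of the statement. \qed

\subsection{Proof of Corollary~\ref{cor}}

Let $\mathbf K$ stack the $K_{\alpha,k}$. As $\hat p_k$ and $\hat\btau^{(1)}$ are consistent, $\sup|\hat{\mathbf K}-\mathbf K|\to0$ in probability. Hence
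\[
\hat\Delta_e=\frac4{n^3}\sum_{i,j,r=1}^n\mathbf K(\X_i,\X_j)\mathbf K(\X_i,\X_r)'+o_P(1).
\]
The summands are bounded, and only $O(n^2)$ triples have a repeated index. So the first term has mean $\Delta_e+O(n^{-1})$. Its entries have variance $O(n^{-1})$, because only $O(n^5)$ pairs of triples share an index. This proves consistency.

Under $\Hnull$, $\sqrt n\,T_e\hat\btau=T_e\hat\W$ converges in law to $\mathbf G\sim\Nc(0,T_e\Delta_eT_e')$. By Slutsky's lemma and continuous mapping, the statistic converges in law to $\mathbf G'(T_e\Delta_eT_e')^{-1}\mathbf G$. This is the squared norm of a standard Gaussian vector of dimension $(m-1)p(p-1)/2$. \qed

\subsection{Proof of Proposition~\ref{prop:boot}}

Every subsequence has a further subsequence along which $\hat\Delta_e\to\Delta_e$ and $\hat p_k\to p_k$ almost surely, for all $k$. It is enough to prove weak convergence along the latter, for a fixed sequence of observations with these properties. Stars refer to the resample.

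The kernels $\hat K_{\alpha,k}$ are centred under $\Pb_n$, and $|\hat K_{\alpha,k}|\leq2/\hat p_k^2$ stays bounded. Applying \eqref{eq:cf} to their linear combinations under $\Pb_n$ shows that $\sqrt n\,U_n^*(\hat{\mathbf K})$ converges in law to $\Nc(0,\Delta_e)$. As in \eqref{eq:key},
\[
\hat\tau^*_{\alpha,k}-\hat\tau^{(1)}_{\alpha,k}=\frac{n(n-1)\hat p_k^2}{N_k^*(N_k^*-1)}\;U_n^*(\hat K_{\alpha,k}).
\]
The fraction tends to one in probability, since $N_k^*$ is binomial with parameters $n$ and $\hat p_k$. Slutsky's lemma and \eqref{eq:variants} complete the proof. \qed

\end{document}
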